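\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mlow}{m_{\mathrm{low}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{{\Large\bf A Short Convergence Proof for the Generalized $\ell_1$-Merit Function SQP Method with Tunable Accuracy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the global convergence theorem of Grundvig and Heinkenschloss for
line-search sequential quadratic programming (SQP) with objective and constraint models of tunable accuracy.
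The original proof first establishes that the steps and multipliers are bounded and that the penalty parameter is
eventually constant. This stage can be omitted. One Taylor estimate and one telescoping sum show that the ratio of the
step to the penalty parameter tends to zero, and then the triangle inequality prevents the penalty parameter from
diverging. The proof uses no estimate for the solution operator of the SQP subproblem and no decomposition of the step.
It also shows that the assumed upper bounds on the constraint values and on the constraint Jacobians are unnecessary.
Both the basic and the practical version of the method are covered.
\end{abstract}

\section{Introduction}

We simplify the convergence analysis of the generalized line-search sequential quadratic programming (SQP) method of
Grundvig and Heinkenschloss \cite{GH}. The method addresses the problem
\begin{equation} \label{eq:nlp}
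   \min\; f(x) \quad \text{s.t.} \quad c(x)=0,
\end{equation}
where $f:\real^n\to\real$ and $c:\real^n\to\real^m$, $m<n$, are smooth but costly to evaluate.
In iteration $k$ they are replaced by inexpensive models $m_k:\real^n\to\real$ and $h_k:\real^n\to\real^m$, and
progress is measured by the $\ell_1$-merit function
\begin{equation} \label{eq:merit}
   \psi_k(x;\rho)=m_k(x)+\rho\,\|h_k(x)\|_1 .
\end{equation}
The main result, \cite[Thm.~3.2]{GH}, says that the residuals in the first-order optimality conditions of the models
tend to zero, and that under relative error conditions so do those of \eqref{eq:nlp}.
It is extended to an implementable algorithm in \cite[Cor.~3.3]{GH}.

The proof in \cite{GH} rests on four auxiliary results: a formula for the directional derivative of \eqref{eq:merit},
quoted from \cite[Thm.~18.2]{NW}; the existence of a step size \cite[Lemma~2.2]{GH}; a lower bound for the step size
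\cite[Lemma~2.3]{GH}; and the fact that the steps $s_k$ and the multipliers $\lambda_{k+1}$ are bounded and the penalty
parameters $\rho_k$ are eventually constant \cite[Lemma~2.4]{GH}. For the proofs of the last two, the reader is referred
to a separate work. The merit function decreases are summed only after the penalty parameter has settled.

We sum first, and this makes the fourth result unnecessary. After a shift and a division by $\rho_k$, the merit function
values decrease however the penalty parameter grows, and summation gives $\|s_k\|/\rho_k\to0$. On the other hand,
whenever the penalty parameter is raised, its new value is at most a constant times $1+\|s_k\|$. These two facts are
incompatible with $\rho_k\to\infty$, and once $\rho_k$ is bounded the same sum proves the theorem.
The other three results are read off from a single Taylor estimate. The whole argument consists of
Lemma~\ref{lem:decrease} and Theorem~\ref{thm:main}, and it quotes nothing beyond Taylor's theorem.
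Since the steps are never estimated in advance, the upper bounds on $h_k(x_k)$ and $h_k'(x_k)$ that are assumed in
\cite{GH} for this purpose can be dropped.

The ingredients have a long history. The $\ell_1$-merit function line-search is due to Han \cite{Han}, and the
calculation in Lemma~\ref{lem:decrease} is the classical one (cf.\ \cite[Ch.~18]{NW}, \cite[Sec.~2]{BCRZ}), with the
dependence on $\rho_k$ kept explicit. For exact functions, \cite[Sec.~2]{BCRZ} contains a complete analysis with another
penalty update and a weaker curvature assumption, and \cite{COR} derives a complexity bound from it.
That analysis also bounds the steps first, by splitting them into normal and tangential components.
Shifted and scaled merit functions are used in \cite{BGN}, \cite{CNW}.
Closest to our argument is Auslender's analysis of an extended SQP method \cite{Aus}, as presented by Bolte and Pauwels
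\cite[Sec.~6.2.1]{BP}. It sums the decreases of such a function and afterwards bounds the penalty parameter by
contradiction, and the credit for this order of reasoning belongs there. In that method the quadratic term of the
subproblem grows with the penalty parameter, so the steps themselves tend to zero, and the contradiction is reached at a
cluster point provided by a compactness assumption. In the method of \cite{GH} the quadratic term stays bounded, the
functions change with $k$, and there may be no cluster point. Our observation is that the weaker statement
$\|s_k\|/\rho_k\to0$ remains true and is all that the penalty update of \cite{GH} requires.
The passage from the basic to the practical algorithm follows \cite{GH}, where it is based on \cite{KHRB}, \cite{YM}.

Section~\ref{sec:step} describes one SQP step and estimates the decrease that it produces.
Section~\ref{sec:basic} proves the convergence theorem, and Section~\ref{sec:practical} applies it to the practical
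algorithm. The Euclidean norm and the matrix norm induced by it are denoted by $\|\cdot\|$.

\section{One Step of $\ell_1$-Merit Function SQP} \label{sec:step}

In this section the iterate $x_k$ and the models $m_k$, $h_k$ are given. We abbreviate
\[
   g_k=\nabla m_k(x_k)\in\real^n, \qquad A_k=h_k'(x_k)\in\real^{m\times n}.
\]
Inner iterations play no role in the proof, so we write $H_k$, $s_k$, $\lambda_{k+1}$, $\alpha_k$ for the quantities
$H_{k,0}$, $s_{k,0}$, $\lambda_{k+1,0}$, $\alpha_{k,0}$ of \cite{GH}.

\subsection{Step Computation}

For a symmetric matrix $H_k\in\real^{n\times n}$, the step $s_k$ and the multiplier $\lambda_{k+1}$ solve
\begin{equation} \label{eq:kkt}
   g_k+H_ks_k=A_k^T\lambda_{k+1}, \qquad A_ks_k=-h_k(x_k).
\end{equation}
With a constant $\sigma>0$ and a starting value $\rho_{-1}>0$, the penalty parameter is
\begin{equation} \label{eq:rho}
   \rho_k=\begin{cases}
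      \rho_{k-1} & \text{if } \rho_{k-1}\ge\|\lambda_{k+1}\|_\infty+\sigma,\\
      2\|\lambda_{k+1}\|_\infty+\sigma & \text{otherwise.}
   \end{cases}
\end{equation}
In both cases
\begin{equation} \label{eq:rho-prop}
   \rho_k\ge\rho_{k-1} \quad\text{and}\quad \rho_k\ge\|\lambda_{k+1}\|_\infty+\sigma .
\end{equation}

\subsection{Step-Length Computation}

Fix $c_1\in(0,1)$, $c_3\in(0,1]$, and $0<\beta_1\le\beta_2<1$. A trial step size $\alpha$ is accepted if
\begin{equation} \label{eq:armijo}
   \psi_k(x_k+\alpha s_k;\rho_k)\le\psi_k(x_k;\rho_k)+c_1\alpha D_k,
\end{equation}
where $D_k$ is the directional derivative of $\psi_k(\cdot\,;\rho_k)$ at $x_k$ along $s_k$.
As in \cite[Sec.~2.2 and Lemma~2.3]{GH}, the first trial lies in $[c_3,1]$, and a rejected trial $\alpha$ is followed by
one in $[\beta_1\alpha,\beta_2\alpha]$. The accepted step size $\alpha_k$ defines the generalized Cauchy point and its
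decrease,
\begin{equation} \label{eq:cauchy}
   x_k^C=x_k+\alpha_ks_k, \qquad \Delta_k=\psi_k(x_k;\rho_k)-\psi_k(x_k^C;\rho_k).
\end{equation}

\subsection{Decrease at the Generalized Cauchy Point}

\begin{assumptions} \label{ass}
There are $\mlow\in\real$ and positive constants $C_g$, $h_l$, $h_u$, $\sigma_{\min}$, $C_f$, $C_h$ such that for all $k$
\begin{enumerate}[(i)]
  \item $m_k(x_k)\ge\mlow$;
  \item $\|g_k\|\le C_g$;
  \item $h_l\|v\|^2\le v^TH_kv\le h_u\|v\|^2$ for all $v\in\real^n$;
  \item $\|A_k^T\mu\|\ge\sigma_{\min}\|\mu\|$ for all $\mu\in\real^m$;
  \item $\nabla m_k$ has Lipschitz constant $C_f$, and the gradients of the components of $h_k$ have Lipschitz constants
        whose sum is at most $C_h$.
\end{enumerate}
\end{assumptions}

These are \cite[Assumptions~3.1]{GH} without the upper bounds on $\|h_k(x_k)\|_1$, on $\|A_k\|_1$, and on the singular
values of $A_k$. (The squares in (iii) are missing in \cite{GH}, which homogeneity shows to be a misprint.)

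\begin{lemma} \label{lem:decrease}
Under Assumptions~\ref{ass} (iii) and (v) the line-search terminates, and there is $\kappa>0$, independent of $k$, such that
\[
   \Delta_k\ge\frac{\kappa}{\rho_k}\Big(\|s_k\|^2+\|h_k(x_k)\|_1\Big).
\]
\end{lemma}

\begin{proof}
Let $q_k=\rho_k\|h_k(x_k)\|_1-g_k^Ts_k$. By \eqref{eq:kkt}, \eqref{eq:rho-prop}, and (iii),
\begin{equation} \label{eq:q}
   q_k=s_k^TH_ks_k+\lambda_{k+1}^Th_k(x_k)+\rho_k\|h_k(x_k)\|_1\ge h_l\|s_k\|^2+\sigma\|h_k(x_k)\|_1 .
\end{equation}
The linearizations of $m_k$ and $h_k$ at $x_k$ take the values $m_k(x_k)+\alpha g_k^Ts_k$ and $(1-\alpha)h_k(x_k)$ at
$x_k+\alpha s_k$. Hence Taylor's theorem and (v) give, for $\alpha\in[0,1]$,
\begin{equation} \label{eq:taylor}
   \big|\psi_k(x_k+\alpha s_k;\rho_k)-\psi_k(x_k;\rho_k)+\alpha q_k\big|
   \le\tfrac12(C_f+\rho_kC_h)\,\alpha^2\|s_k\|^2\le L\rho_k\alpha^2q_k,
\end{equation}
where $L=(C_f/\sigma+C_h)/(2h_l)$ and the last step uses $\rho_k\ge\sigma$ and \eqref{eq:q}.

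Set $\gamma=\min\{c_3\sigma,(1-c_1)/L\}$, so that $\gamma/\rho_k\le c_3\le1$.
Estimate \eqref{eq:taylor} shows that $D_k=-q_k$ and that \eqref{eq:armijo} holds for all $\alpha\in(0,\gamma/\rho_k]$.
Thus the line-search terminates. It accepts either the first trial or the successor of a trial larger than
$\gamma/\rho_k$, so $\alpha_k\ge\beta_1\gamma/\rho_k$. Since $\Delta_k\ge c_1\alpha_kq_k$, the claim follows from
\eqref{eq:q} with $\kappa=c_1\beta_1\gamma\min\{h_l,\sigma\}$.
\end{proof}

\section{Convergence with Inexact Function Information}

\subsection{Basic Algorithm} \label{sec:basic}

The basic method \cite[Alg.~2]{GH} allows any new iterate and any new models that retain a fixed fraction
$a_1\in(0,1]$ of the Cauchy decrease,
\begin{equation} \label{eq:ideal}
   \psi_{k+1}(x_{k+1};\rho_k)\le\psi_k(x_k;\rho_k)-a_1\Delta_k .
\end{equation}
The convergence theorem concerns infinite sequences of iterates, so we leave out the stopping test.

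\begin{algorithm}[Basic line-search SQP algorithm] \label{alg:basic}
Given $x_0$, $m_0$, $h_0$, repeat for $k=0,1,2,\dots$
\begin{enumerate}
  \item Obtain $s_k$, $\lambda_{k+1}$ from \eqref{eq:kkt} and $\rho_k$ from \eqref{eq:rho}.
  \item Backtrack until \eqref{eq:armijo} holds, and define $x_k^C$, $\Delta_k$ by \eqref{eq:cauchy}.
  \item Choose $x_{k+1}$, $m_{k+1}$, $h_{k+1}$ subject to \eqref{eq:ideal}.
\end{enumerate}
\end{algorithm}

The models are linked to \eqref{eq:nlp} by relative error conditions: for some constant $\tau\ge0$ and all $k$,
\begin{equation} \label{eq:rel}
\begin{aligned}
   \max\big\{\|g_k-\nabla f(x_k)\|,\ \|A_k-c'(x_k)\|\big\}&\le\tau\,\|g_k-A_k^T\lambda_{k+1}\|,\\
   \|h_k(x_k)-c(x_k)\|_1&\le\tau\,\|h_k(x_k)\|_1 .
\end{aligned}
\end{equation}
Since $\tau$ may be large, \cite[(3.12), (3.13)]{GH} imply \eqref{eq:rel} whichever norms are used there.
The following theorem therefore contains \cite[Thm.~3.2]{GH}.

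\begin{theorem} \label{thm:main}
Let Algorithm~\ref{alg:basic} generate an infinite sequence of iterates, where \eqref{eq:ideal} needs to hold only from
some index $k_0$ on. Under Assumptions~\ref{ass},
\begin{equation} \label{eq:conv-model}
   \lim_{k\to\infty}\|\nabla m_k(x_k)-h_k'(x_k)^T\lambda_{k+1}\|=0
   \quad\text{and}\quad \lim_{k\to\infty}\|h_k(x_k)\|_1=0 .
\end{equation}
If \eqref{eq:rel} is satisfied as well, then
\begin{equation} \label{eq:conv-true}
   \lim_{k\to\infty}\|\nabla f(x_k)-c'(x_k)^T\lambda_{k+1}\|=0
   \quad\text{and}\quad \lim_{k\to\infty}\|c(x_k)\|_1=0 .
\end{equation}
\end{theorem}

\begin{proof}
Define
\[
   V_k=\frac{\psi_k(x_k;\rho_k)-\mlow}{\rho_k}=\frac{m_k(x_k)-\mlow}{\rho_k}+\|h_k(x_k)\|_1 .
\]
By (i), the last expression is nonnegative and is nonincreasing as a function of the penalty parameter.
Hence $\rho_{k+1}\ge\rho_k$ and \eqref{eq:ideal} give
\[
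   0\le V_{k+1}\le\frac{\psi_{k+1}(x_{k+1};\rho_k)-\mlow}{\rho_k}\le V_k-\frac{a_1\Delta_k}{\rho_k},
   \qquad k\ge k_0 .
\]
Summing and using Lemma~\ref{lem:decrease}, we obtain
\begin{equation} \label{eq:sum}
   \sum_{k\ge k_0}\frac{\|s_k\|^2+\|h_k(x_k)\|_1}{\rho_k^2}\le\frac{V_{k_0}}{a_1\kappa}.
\end{equation}
In particular, $\|s_k\|/\rho_k\to0$.

By (iv), \eqref{eq:kkt}, and (iii), $\sigma_{\min}\|\lambda_{k+1}\|\le\|g_k+H_ks_k\|\le\|g_k\|+h_u\|s_k\|$.
So in every iteration in which \eqref{eq:rho} raises the penalty parameter,
\begin{equation} \label{eq:raise}
   1=\frac{\sigma+2\|\lambda_{k+1}\|_\infty}{\rho_k}
   \le\frac{\sigma}{\rho_k}+\frac{2}{\sigma_{\min}}\Big(\frac{\|g_k\|}{\rho_k}+h_u\frac{\|s_k\|}{\rho_k}\Big).
\end{equation}
If $\rho_k\to\infty$, there are infinitely many such iterations, while by (ii) the right-hand side tends to zero.
This is impossible, so the nondecreasing sequence $\{\rho_k\}$ is bounded.
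Now \eqref{eq:sum} gives $h_k(x_k)\to0$ and $s_k\to0$, and \eqref{eq:conv-model} follows because
$g_k-A_k^T\lambda_{k+1}=-H_ks_k$.

Finally, \eqref{eq:rel} and the triangle inequality yield $\|c(x_k)\|_1\le(1+\tau)\|h_k(x_k)\|_1$ and
\[
   \|\nabla f(x_k)-c'(x_k)^T\lambda_{k+1}\|\le\big(1+\tau+\tau\|\lambda_{k+1}\|\big)\,\|g_k-A_k^T\lambda_{k+1}\| .
\]
Since $\|\lambda_{k+1}\|_\infty\le\rho_k$ is bounded, \eqref{eq:conv-true} follows from \eqref{eq:conv-model}.
\end{proof}

The case of exact function information \cite[Thm.~2.5]{GH} needs no separate treatment. It is obtained with
$m_k=f$, $h_k=c$, $x_{k+1}=x_k^C$, and $a_1=1$.

Assumption (ii) was used only to see that $\rho_k\to\infty$ implies $\|g_k\|/\rho_k\to0$ in \eqref{eq:raise}.
It can be dropped too if $m_k\ge\mlow$ on all of $\real^n$, as for least-squares objectives. In that case
$\mlow\le m_k(x_k-g_k/C_f)\le m_k(x_k)-\|g_k\|^2/(2C_f)$ by (v), and so $\|g_k\|^2\le2C_fV_{k_0}\,\rho_k$ for $k\ge k_0$.

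\subsection{Practical Algorithm} \label{sec:practical}

Condition \eqref{eq:ideal} involves models that have not been built when $x_{k+1}$ is chosen.
The practical method \cite[Alg.~4]{GH} works instead with computable error functions $e_k^f,e_k^c\ge0$ such that
\begin{equation} \label{eq:err}
   |f(x)-m_k(x)|\le Me_k^f(x), \qquad \|c(x)-h_k(x)\|_1\le Me_k^c(x)
\end{equation}
for a constant $M$ that need not be known. Denote the error indicators of the old and the new merit function at the new
iterate by
\[
   \varepsilon_k=e_k^f(x_{k+1})+\rho_ke_k^c(x_{k+1}), \qquad
   \eta_k=e_{k+1}^f(x_{k+1})+\rho_ke_{k+1}^c(x_{k+1}).
\]
In iteration $k$ the method repeats steps 1 and 2 of Algorithm~\ref{alg:basic}, each time with refined models that
satisfy \eqref{eq:rel}, until the Cauchy point passes an accuracy test. All quantities with index $k$ refer to the last
repetition. Given $\omega\in(0,1)$ and a sequence $r_k\to0$, it then selects $x_{k+1}$ and the next models so that
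\begin{equation} \label{eq:practical}
   \max\{\varepsilon_k^\omega,\eta_k^\omega\}\le r_k, \qquad
   \varepsilon_k^\omega+\eta_k^\omega\le\psi_k(x_k;\rho_k)-\psi_k(x_{k+1};\rho_k)-a_1\Delta_k .
\end{equation}
These are the conditions \cite[(3.22), (3.27)]{GH}, rearranged. (The listing of \cite[Alg.~4]{GH} prints the tolerance
for the new models without the exponent $\omega$ and with the new penalty parameter. We follow (3.27), the form that is
derived in the text of \cite{GH} and on which the proof of \cite[Cor.~3.3]{GH} relies.)

\begin{corollary} \label{cor:practical}
Suppose that Assumptions~\ref{ass} and \eqref{eq:err} hold and that the practical algorithm generates an infinite
sequence of iterates, with finitely many refinements in each iteration. Then \eqref{eq:conv-model} and
\eqref{eq:conv-true} hold.
\end{corollary}

\begin{proof}
By \eqref{eq:practical}, $\varepsilon_k\to0$ and $\eta_k\to0$, and $Mt\le t^\omega$ for all small $t\ge0$.
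Comparing both merit functions with $f+\rho_k\|c\|_1$ by means of \eqref{eq:err}, we find for large $k$ that
\[
   \psi_{k+1}(x_{k+1};\rho_k)-\psi_k(x_{k+1};\rho_k)\le M(\varepsilon_k+\eta_k)\le\varepsilon_k^\omega+\eta_k^\omega .
\]
Together with the second condition in \eqref{eq:practical} this gives \eqref{eq:ideal} for large $k$, and
Theorem~\ref{thm:main} applies.
\end{proof}

This contains \cite[Cor.~3.3]{GH}, where the number of refinements is assumed to be bounded uniformly in $k$.

\section{Conclusions}

The convergence of the generalized $\ell_1$-merit function SQP method follows from the Taylor estimate
\eqref{eq:taylor}, the sum \eqref{eq:sum}, and the inequality \eqref{eq:raise}. Bounds on the steps and multipliers,
from which the original analysis starts, come out as consequences, and it never has to be shown that the penalty
parameter becomes constant. The hypotheses on the size of the constraint values and Jacobians are not needed, and the
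rank condition enters the estimates only in \eqref{eq:raise}.

Like \cite{GH}, we have assumed that $H_k$ is uniformly positive definite on $\real^n$. If it is positive definite only
on the null space of $A_k$, then \eqref{eq:q} can fail for the update \eqref{eq:rho}. We have not examined whether an
equally short argument exists for the updates that are used in that setting, such as the one in \cite{BCRZ}.

\end{document}
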